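# A Short Convergence Proof for GQFedWAvg Under a Corrected Step Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** GQFedWAvg is a quantized federated learning (FL) algorithm of Li, Cui, and Lau, whose parameters are tuned by minimizing a seven-term bound on its convergence error. In this paper, we give a short, self-contained proof of that bound. First, we show that the original theorem is false as stated: under its step size condition, the bound can fail for a convex loss with uniform weights, and it can fail by an arbitrarily large factor with nonuniform weights. Then, we replace one term of the condition and prove the original bound with all its constants, for general nonconvex losses and arbitrary weights, numbers of local iterations, and quantization levels. The proof controls each local trajectory by one number that satisfies one linear inequality. Finally, we give guarantees for larger step sizes, including one under exactly the original hypotheses.

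## I. Introduction

In federated learning (FL), workers run stochastic gradient descent (SGD) on their own data, and a server periodically combines their updates [2]. GQFedWAvg [1] lets the workers have different weights and numbers of local iterations, and it quantizes the messages in both directions. The main result on this algorithm, [1, Theorem 1], bounds a weighted average of the expected squared gradient norms. Since the bound also serves as the objective for tuning the algorithm, its constants and its range of validity both matter. The earlier analyses closest to ours fall into two groups.

Firstly, several works combine local SGD with unbiased quantizers such as that of [3]. Specifically, [4] and [5] treat equal weights and equal numbers of local iterations, [6] allows unequal numbers of local iterations and quantization at the server, and [1] adds general weights and quantized magnitudes. The proof in [1] carries the gradient norms at all local iterates through three lemmas and cancels them at the end. However, two of its steps are invalid (see Remark 1).

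Secondly, other works bound the drift of a local model without retaining those gradient norms. In [7], this is done with a uniform bound on the second moment of the stochastic gradients. In [8]–[10], the drift is bounded through the gradient at the start of the global iteration. Nevertheless, these estimates contain numerical factors, e.g., 16 in [9, Lemma D.10], which are harmless for rates but do not reproduce the constants of [1].

In summary, we know of no valid earlier proof of the bound in [1]. Our contributions are as follows.

- **Counterexamples:** We disprove [1, Theorem 1] as stated. Hence, either its hypotheses or its conclusion must change.
- **Short Convergence Proof:** We prove its conclusion unchanged after replacing the term $L^2\gamma^2K_n$ of the step size condition by $15L\gamma\max_nK_n$. The counterexamples show that some restriction on $L\gamma\max_nK_n$ is unavoidable. No result of [1] is used.
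- **Larger Step Sizes:** We show that the hypotheses can instead be kept unchanged if one of the seven terms is replaced by another of the same order in the step size. We also obtain the original bound, up to small explicit factors, when $K_n$ in the faulty term is merely replaced by $K_n(K_n-1)$.

Several ingredients are borrowed. The quantizer estimate follows [3]. Writing a global iteration as a weighted average of normalized updates follows [11], and we treat this average as a biased gradient, as in [12]. Comparing local gradients with the initial one follows [8], and the $k^{3/2}$ growth of the accumulated bias over $k$ steps appears in [13]. Absorbing a weighted maximum into the left side of an inequality is a classical device for differential equations. Our addition is a choice of weighted maximum for which this device is accurate enough to recover the constants of [1].

**Notation:** Vectors are in boldface, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. Sums and maxima over $n$ run over the workers. A sum over $j<k$ starts at $j=0$.

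## II. System Model

A server, indexed by $0$, and $N$ workers, indexed by $n\in\mathcal N\triangleq\{1,\dots,N\}$, minimize $f\triangleq\frac1N\sum_nf_n$ over $\mathbb R^D$. Here, $f_n(\mathbf x)\triangleq\mathbb E[F(\mathbf x;\zeta_n)]$, where $\zeta_n$ is a random sample of worker $n$. We write $f^*\triangleq\inf f>-\infty$. Convexity is not required. The four assumptions of [1] are in force throughout.

**Assumption 1 (Bounded Gradients).** $\|\nabla F(\mathbf x;\xi)\|_2\le R$ for every $\mathbf x$ and every sample $\xi$.

**Assumption 2 (I.I.D. Samples).** The $\zeta_n$ are independent and have a common distribution, so that $f_n=f$.

**Assumption 3 (Smoothness).** $\nabla f$ is $L$-Lipschitz, where $L>0$.

**Assumption 4 (Bounded Variances).** $\mathbb E\|\nabla F(\mathbf x;\zeta_n)-\nabla f(\mathbf x)\|_2^2\le\sigma^2$ for every $\mathbf x$, where $\sigma>0$.

As in the analysis of [1], each mini-batch consists of $B$ fresh samples. Thus, given the past, the error $\mathbf e$ of a mini-batch gradient satisfies

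$$
\mathbb E[\mathbf e]=\mathbf 0,\qquad \mathbb E\|\mathbf e\|_2^2\le\sigma^2/B. \tag{1}
$$

## III. Quantization Scheme

In this section, we recall the quantizer of [1] and state the two properties that we need.

For $u\in[0,\Delta]$ and a positive integer $s$, let $\mathfrak Q(u;s,\Delta)$ round $u$ at random to one of the two adjacent multiples of $\Delta/s$, with mean $u$. Node $n\in\{0\}\cup\mathcal N$ has positive integers $\tilde s_n,s_n$ and an input range $\Delta_n>0$. For $0<\|\mathbf y\|_2\le\Delta_n$, the $d$-th entry of $\mathbf Q_n(\mathbf y)$ is

$$
\mathfrak Q(\|\mathbf y\|_2;\tilde s_n,\Delta_n)\cdot\operatorname{sgn}(y_d)\cdot\mathfrak Q\!\left(\frac{|y_d|}{\|\mathbf y\|_2};s_n,1\right),
$$

and $\mathbf Q_n(\mathbf 0)=\mathbf 0$. All roundings use independent randomness. Define

$$
q_n\triangleq\min\left(\frac D{s_n^2},\frac{\sqrt D}{s_n}\right),\qquad \tilde q_n\triangleq\frac{1+q_n}{4\tilde s_n^2}.
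$$

These constants are called $q_{s_n}$ and $q_{\tilde s_n,s_n}$ in [1].

**Lemma 1 (Moments of the Quantizer).** *If $\|\mathbf y\|_2\le\Delta_n$, then*

$$
\mathbb E[\mathbf Q_n(\mathbf y)]=\mathbf y,\qquad \mathbb E\|\mathbf Q_n(\mathbf y)\|_2^2\le(1+q_n)\|\mathbf y\|_2^2+\tilde q_n\Delta_n^2.
$$

*Proof:* See Appendix A. ∎

## IV. Algorithm and Convergence Analysis

In this section, we first describe GQFedWAvg. Then, we disprove the original theorem and present the corrected one. Finally, we consider larger step sizes.

### A. GQFedWAvg

Worker $n$ has a number of local iterations $K_n\ge1$ and a weight $W_n>0$, with $\sum_nW_n=1$. Let

$$
A\triangleq\sum_nW_nK_n,\qquad a_n\triangleq\frac{W_nK_n}A,\qquad K_{\max}\triangleq\max_nK_n,
$$

so that $\sum_na_n=1$. The algorithm runs $K_0$ global iterations with step sizes $\gamma^{(k_0)}>0$, $k_0\in\mathcal K_0\triangleq\{1,\dots,K_0\}$. The bound in [1] is expressed through the first global model $\hat{\mathbf x}^{(1)}$, which we therefore regard as given.

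In global iteration $k_0$, write $\mathbf x=\hat{\mathbf x}^{(k_0)}$ and $\gamma=\gamma^{(k_0)}$. Worker $n$ starts from $\mathbf y_{n,0}=\mathbf x$ and computes

$$
\mathbf y_{n,j+1}=\mathbf y_{n,j}-\gamma\big(\nabla f(\mathbf y_{n,j})+\mathbf e_{n,j}\big)\quad(0\le j<K_n),\qquad
\mathbf u_n\triangleq\frac{\mathbf x-\mathbf y_{n,K_n}}{\gamma K_n}, \tag{2}
$$

where the mini-batch errors $\mathbf e_{n,j}$ satisfy (1). The next global model is

$$
\hat{\mathbf x}^{(k_0+1)}=\mathbf x-\gamma A\,\mathbf Q_0\Big(\sum_na_n\mathbf Q_n(\mathbf u_n)\Big). \tag{3}
$$

Since the quantizers commute with a change of sign, this is the update of [1, Algorithm 1].

The algorithm is defined only if every quantizer input lies within its range, which we assume. By Assumption 1, $\|\mathbf u_n\|_2\le R$, and each entry of $\mathbf Q_n(\mathbf u_n)$ has magnitude at most $\Delta_n$. Hence, $\Delta_n\ge R$ and $\Delta_0\ge\sqrt D\max_n\Delta_n$ suffice. This covers the choice $\Delta_n=R$, $\Delta_0=(R+1)(1+\sqrt D)$ of [1].

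### B. Counterexamples

Define

$$
S_i\triangleq\sum_{k_0\in\mathcal K_0}\big(\gamma^{(k_0)}\big)^i,\qquad c_n\triangleq(1+q_0)(N+q_n)W_n,\qquad
Z\triangleq\tilde q_0\Delta_0^2+(1+q_0)\sum_na_n^2\tilde q_n\Delta_n^2.
$$

The convergence error is

$$
X\triangleq\frac1{S_1}\sum_{k_0\in\mathcal K_0}\gamma^{(k_0)}\,\mathbb E\big\|\nabla f(\hat{\mathbf x}^{(k_0)})\big\|_2^2.
$$

The bound in [1, (17)] is $C\triangleq C_1+C_2+C_3+C_4$, where

$$
\begin{aligned}
C_1&\triangleq\frac{2\big(f(\hat{\mathbf x}^{(1)})-f^*\big)}{AS_1},&
C_2&\triangleq\frac{L^2\sigma^2S_3}{2BS_1}\sum_na_n(K_n+1),\\
C_3&\triangleq\frac{L\sigma^2S_2}{BS_1}\sum_na_nc_n,&
C_4&\triangleq\frac{LAZS_2}{S_1}.
\end{aligned}
$$

Here, $C_1$ and $C_2$ are the first two of the seven terms, $C_3$ collects the third to fifth, and $C_4$ collects the last two. The assertion of [1, Theorem 1] is that $X\le C$ whenever

$$
L^2\big(\gamma^{(k_0)}\big)^2K_n+L\gamma^{(k_0)}c_nK_n\le1,\qquad k_0\in\mathcal K_0,\ n\in\mathcal N. \tag{4}
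$$

**Theorem 1 (Insufficiency of the Original Condition).** *Each of the following occurs for some instance that satisfies Assumptions 1–4 and (4), with $D=1$, $N=2$, a convex loss, a constant step size $\gamma$, and finite numbers of quantization levels:*

*(i) the weights are uniform, $K_1=K_2$, and $X>C$;*

*(ii) $L\gamma K_{\max}=M$ and $X>MC/8$, where $M$ is any prescribed positive integer.*

*Proof:* See Appendix B. ∎

**Remark 1 (Gaps in the Original Proof).** Step (e) in the proof of [1, Lemma 5] sums a drift estimate over $K_n$ local iterations but keeps the coefficient $L^2\gamma^2K_n$. The summation actually produces a coefficient of order $L^2\gamma^2K_n^2$.

Restoring this factor does not repair the proof. Step (a) in the proof of [1, Lemma 4] treats the accumulated noise as orthogonal to the accumulated gradients, although later gradients depend on earlier noise. For example, take $D=B=L=1$ and $K_n=2$, with independent errors $\pm\sigma$ and $f(x)=-x^2/2$ near the starting point $0$. For small $\gamma$, we have $\mathbb E[y_{n,2}^2]=\gamma^2\sigma^2(2+2\gamma+\gamma^2)$, which exceeds that lemma's bound $2\gamma^2\sigma^2+O(\gamma^4)$.

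### C. Convergence Analysis

Theorem 1 (ii) shows that no constant multiple of $C$ is a valid bound while $L\gamma K_{\max}$ is unrestricted. We therefore change the first term of (4) and nothing else.

**Theorem 2 (Convergence of GQFedWAvg).** *Let Assumptions 1–4 hold. If*

$$
15L\gamma^{(k_0)}K_{\max}+L\gamma^{(k_0)}c_nK_n\le1,\qquad k_0\in\mathcal K_0,\ n\in\mathcal N, \tag{5}
$$

*then $X\le C$.*

*Proof:* See Appendix C. ∎

The idea is as follows. Smoothness and Lemma 1 reduce the theorem to an estimate for a single worker without quantization. For that worker, let $U$ be the largest value, over $k$, of the root-mean-square displacement after $k$ steps divided by $\gamma\sqrt{kK_n}$. The triangle inequality gives

$$
U\le\sqrt{\|\nabla f(\mathbf x)\|_2^2+\frac{\sigma^2}{BK_n}}+\frac23L\gamma K_nU.
$$

This one inequality bounds both the bias and the second moment of $\mathbf u_n$. There is no recursion to unroll, and there are no local gradient norms to cancel. The constant in $C_2$ is recovered because $(2/3)^2<1/2$.

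Condition (5) can be written as finitely many posynomial constraints in the step sizes, the $K_n$, the $W_n$, and the $q_n$. It can thus replace (4) in the parameter optimization of [1], with the same objective.

### D. Larger Step Sizes

The same reduction also covers step sizes that violate (5). The next result is not needed for Theorem 2.

**Theorem 3 (Convergence for Larger Step Sizes).** *Let Assumptions 1–4 hold.*

*(i) If $L\gamma^{(k_0)}c_nK_n\le1$ for all $k_0$ and $n$, and in particular if (4) holds, then $X\le C_1+C_2'+C_3+C_4$, where*

$$
C_2'\triangleq\frac{L^2S_3}{S_1}\sum_na_n(K_n-1)R\left(\frac{(K_n-1)R}4+c_n\sigma\sqrt{\frac{K_n}B}\right).
$$

*(ii) If $\omega\in(0,1]$ and*

$$
L^2\big(\gamma^{(k_0)}\big)^2K_n(K_n-1)+L\gamma^{(k_0)}c_nK_n\le\omega,\qquad k_0\in\mathcal K_0,\ n\in\mathcal N, \tag{6}
$$

*then*

$$
X\le C_1+\frac{2}{3-2\omega}(2C_2+C_3)+C_4.
$$

*If, in addition, $\omega=1/3$ and the weights are uniform, then $X\le C$.*

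*Proof:* See Appendix D. ∎

Theorem 3 (i) confirms the qualitative conclusion of [1] under the original hypotheses: $X\to0$ as $K_0\to\infty$ if $S_1\to\infty$ and $S_2$ stays bounded. It also shows that the original theorem is true when every $K_n=1$, since then $C_2'=0$.

For uniform weights, we have $c_n\ge1$. Dividing step sizes that satisfy (4) by four then makes the left side of (6) at most $1/16+1/4<1/3$. Hence, by Theorem 3 (ii), a factor of four in the step size restores the original bound in this case.

## V. Conclusion

This paper showed that the convergence theorem for GQFedWAvg is false under its original step size condition. After changing one term of that condition, we derived the original seven-term bound from a single linear inequality for the local drift. We also proved a bound under the original condition that differs in only one term. We do not claim that the constant 15 in (5) is optimal, and we leave open whether (6) with $\omega=1$ implies $X\le C$ without any loss in the constants.

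## Appendix A: Proof of Lemma 1

Let $h=\Delta/s$, and let $r$ be the fractional part of $u/h$. The variance of $\mathfrak Q(u;s,\Delta)$ is $h^2r(1-r)\le\min(h^2/4,hu)$.

The case $\mathbf y=\mathbf 0$ is trivial. Otherwise, put $z_d=|y_d|/\|\mathbf y\|_2$, so that $\sum_dz_d^2=1$ and $\sum_dz_d\le\sqrt D$. Independence of the roundings gives $\mathbb E[\mathbf Q_n(\mathbf y)]=\mathbf y$ and

$$
\begin{aligned}
\mathbb E\|\mathbf Q_n(\mathbf y)\|_2^2
&\le\left(\|\mathbf y\|_2^2+\frac{\Delta_n^2}{4\tilde s_n^2}\right)\sum_d\left(z_d^2+\min\Big(\frac1{4s_n^2},\frac{z_d}{s_n}\Big)\right)\\
&\le\left(\|\mathbf y\|_2^2+\frac{\Delta_n^2}{4\tilde s_n^2}\right)(1+q_n).\qquad∎
\end{aligned}
$$

## Appendix B: Proof of Theorem 1

Let $F(x;\xi)=f(x)$, where $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Assumptions 1–4 hold with $L=R=1$ and any $\sigma>0$, and $f^*=0$. Take $\hat x^{(1)}=1$, $B=1$, $\Delta_1=\Delta_2=1$, and $\Delta_0=4$. Set all $s_n$ and $\tilde s_n$ equal to $s$, set $\sigma=1/s$, and let $s\to\infty$ with the other parameters fixed.

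In one dimension, each quantizer changes its input by at most $4/s$. By continuity, the finitely many global models converge, uniformly over the roundings, to the unquantized ones. These are $\rho^{k_0-1}$, where $\rho\triangleq\sum_nW_n(1-\gamma)^{K_n}$ and $0<\gamma<1$. Therefore,

$$
X\to\frac1{K_0}\sum_{k=0}^{K_0-1}\rho^{2k},\qquad C\to\frac1{A\gamma K_0},
$$

and the left side of (4) tends to $\gamma^2K_n+2\gamma W_nK_n$. It suffices to verify strict inequalities for these limits, as they then hold for all large finite $s$.

First, we show (i). Take $W_1=W_2=1/2$, $K_1=K_2=9$, $\gamma=1/10$, and $K_0=2$. The left side of (4) tends to $0.99<1$, while

$$
X\to\frac{1+0.9^{18}}2>0.57,\qquad C\to\frac59<0.56.
$$

Next, we show (ii). Take

$$
\gamma=\frac1{4M},\qquad(W_1,W_2)=(1-\gamma,\gamma),\qquad(K_1,K_2)=(1,4M^2),\qquad K_0=M.
$$

Then $L\gamma K_{\max}=M$. The limit of the left side of (4) is at most $9/16$ for $n=1$ and equals $3/4$ for $n=2$. Since $\rho\ge(1-\gamma)^2$, Bernoulli's inequality gives $\rho^{2k}\ge1-k/M$, so the limit of $X$ exceeds $1/2$. Since $A>W_2K_2=M$, the limit of $C$ is $4/A<4/M$. ∎

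## Appendix C: Proof of Theorem 2

Fix a global iteration, and take all expectations conditionally on the history before it. Write $\mathbf g\triangleq\nabla f(\mathbf x)$, $G\triangleq\|\mathbf g\|_2$, and $\|\mathbf z\|_*\triangleq(\mathbb E\|\mathbf z\|_2^2)^{1/2}$. For each worker, define

$$
t_n\triangleq L\gamma K_n,\qquad p_n\triangleq L\gamma c_nK_n,\qquad\mu_n\triangleq\frac{\sigma}{\sqrt{BK_n}},\qquad
\Phi_n\triangleq p_n\|\mathbf u_n\|_*^2-2\langle\mathbf g,\mathbb E\mathbf u_n\rangle.
$$

For deterministic numbers $\nu_n$, which may also depend on $k_0$, let $\overline\nu\triangleq S_1^{-1}\sum_{k_0}\gamma^{(k_0)}\sum_na_n\nu_n$. Substitution gives

$$
\overline{p\mu^2}=C_3,\qquad\tfrac12\,\overline{t^2\mu^2}\le C_2. \tag{7}
$$

We first establish two lemmas.

**Lemma 2 (Reduction to One Worker).** *Suppose that there is a constant $\theta\ge1$ such that $\Phi_n\le\theta(\nu_n-G^2)$ for all workers and global iterations. Then $X\le C_1+C_4+\overline\nu$.*

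*Proof:* Let $\mathbf v\triangleq\mathbf Q_0(\sum_na_n\mathbf Q_n(\mathbf u_n))$. By Lemma 1, $\mathbb E\mathbf v=\sum_na_n\mathbb E\mathbf u_n$. Moreover,

$$
\begin{aligned}
\|\mathbf v\|_*^2
&\overset{(a)}\le(1+q_0)\Big(\Big\|\sum_na_n\mathbf u_n\Big\|_*^2+\sum_na_n^2q_n\|\mathbf u_n\|_*^2\Big)+Z\\
&\overset{(b)}\le(1+q_0)\sum_n(N+q_n)a_n^2\|\mathbf u_n\|_*^2+Z.
\end{aligned}
$$

Here, (a) applies Lemma 1 at the server and then at the workers, whose quantization errors are independent and centered given all the $\mathbf u_n$. Step (b) is the Cauchy–Schwarz inequality. By (3) and smoothness,

$$
\begin{aligned}
\frac2{\gamma A}\Big(\mathbb Ef(\hat{\mathbf x}^{(k_0+1)})-f(\mathbf x)\Big)
&\le-2\langle\mathbf g,\mathbb E\mathbf v\rangle+L\gamma A\|\mathbf v\|_*^2\\
&\le\sum_na_n\Phi_n+L\gamma AZ.
\end{aligned}
$$

Insert the hypothesis, multiply by $\gamma/S_1$, take total expectations, and sum over $k_0$. The left side telescopes to at least $-C_1$. Thus, $\theta X\le C_1+C_4+\theta\overline\nu$, and the claim follows from $\theta\ge1$. ∎

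From now on, fix a worker and omit the index $n$. Put $\mathbf b_j\triangleq\nabla f(\mathbf y_j)-\mathbf g$ and $\mathbf m_k\triangleq\sum_{j<k}\mathbf e_j$. By (1), the $\mathbf e_j$ are martingale differences, so $\mathbb E\mathbf m_k=\mathbf 0$ and $\|\mathbf m_k\|_*^2\le kK\mu^2$. By (2),

$$
\frac{\mathbf x-\mathbf y_k}\gamma=k\mathbf g+\mathbf m_k+\sum_{j<k}\mathbf b_j. \tag{8}
$$

Define

$$
U\triangleq\max_{1\le k\le K}\frac{\|\mathbf x-\mathbf y_k\|_*}{\gamma\sqrt{kK}},
$$

which is finite by Assumption 1.

**Lemma 3 (Local Drift).** *We have*

$$
\|\mathbf u\|_*\le U,\qquad\|\mathbb E\mathbf u-\mathbf g\|_2\le\tfrac23tU,\qquad\big(1-\tfrac23t\big)U\le\sqrt{G^2+\mu^2}.
$$

*Proof:* The first claim is the case $k=K$ in the definition of $U$. By smoothness, $\|\mathbf b_j\|_*\le L\gamma\sqrt{jK}\,U$. Since $\sum_{j<k}\sqrt j\le\frac23k^{3/2}$, for $k\le K$ we have

$$
\sum_{j<k}\|\mathbf b_j\|_*\le\tfrac23t\sqrt{kK}\,U.
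$$

Taking expectations in (8) with $k=K$ gives the second claim. Finally, $\mathbf g$ is fixed and $\mathbf m_k$ is centered, so

$$
\|k\mathbf g+\mathbf m_k\|_*^2=k^2G^2+\|\mathbf m_k\|_*^2\le kK(G^2+\mu^2).
$$

Apply the triangle inequality to (8), divide by $\sqrt{kK}$, and maximize over $k$. This gives $U\le\sqrt{G^2+\mu^2}+\frac23tU$. ∎

It remains to combine the two lemmas. Set

$$
T\triangleq LK_{\max}\max_{k_0}\gamma^{(k_0)},\qquad\theta\triangleq1+\tfrac53T,\qquad P\triangleq p+\tfrac12t^2,\qquad\epsilon\triangleq2-\theta(1+P).
$$

Note that $\theta$ is the same for all workers and global iterations. Condition (5) at the largest step size gives $t\le T\le1/15$ and $p\le1-15T$. Hence, $\theta\le10/9$, $P\le1-14T$, and

$$
\epsilon\ge2-\big(1+\tfrac53T\big)(2-14T)\ge10T.
$$

It follows that $\epsilon\big(1+\frac P{3T}\big)\ge\epsilon+\theta P=2-\theta\ge\frac89$. Together with $t\le T\le1/15$, this yields

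$$
\frac{4t^2}{9\epsilon}\le\frac{t^2}2+\frac{TP}6,\qquad
1+\frac T6\le\theta\Big(1-\frac43T\Big)\le\theta\Big(1-\frac23t\Big)^2. \tag{9}
$$

Therefore,

$$
\begin{aligned}
\Phi&\overset{(c)}\le-2G^2+\tfrac43tGU+pU^2
\overset{(d)}\le-(2-\epsilon)G^2+\Big(p+\frac{4t^2}{9\epsilon}\Big)U^2\\
&\overset{(e)}\le-\theta(1+P)G^2+\theta P\big(1-\tfrac23t\big)^2U^2
\overset{(f)}\le\theta\big(P\mu^2-G^2\big),
\end{aligned}
$$

where (c) and (f) use Lemma 3, (d) is the inequality $2ab\le\epsilon a^2+b^2/\epsilon$, and (e) uses (9). Lemma 2 with $\nu=P\mu^2$, together with (7), gives $X\le C$. ∎

## Appendix D: Proof of Theorem 3

We keep the notation of Appendix C. In both parts, it suffices to verify the hypothesis of Lemma 2.

First, we show (i), bounding the drift through bounded gradients in the manner of [7]. By Assumptions 1 and 3, $\|\mathbf b_j\|_2\le L\gamma jR$. Let $\beta\triangleq L\gamma(K-1)R/2$. Then (8) gives $\|\mathbb E\mathbf u-\mathbf g\|_2\le\beta$ and $\|\mathbf u-\mathbf g\|_*\le\mu+\beta$. Since $p\le1$,

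$$
\begin{aligned}
\Phi+G^2&=p\|\mathbf u-\mathbf g\|_*^2+(1-p)\big(\|\mathbb E\mathbf u-\mathbf g\|_2^2-\|\mathbb E\mathbf u\|_2^2\big)\\
&\le p\mu^2+2p\mu\beta+\beta^2.
\end{aligned}
$$

Substitution gives $\overline{2p\mu\beta+\beta^2}=C_2'$. Thus, Lemma 2 with $\theta=1$ and (7) prove (i).

Next, we show (ii). Let

$$
H\triangleq\frac1K\sum_{j<K}\|\mathbf b_j+\mathbf g/2\|_*^2,\qquad w\triangleq p+L^2\gamma^2K(K-1)\le\omega.
$$

Move $k\mathbf g/2$ into the last sum in (8). The triangle and Cauchy–Schwarz inequalities give $U\le\sqrt H+\sqrt{G^2/4+\mu^2}$, and hence

$$
U^2\le\frac2\omega H+\frac2{2-\omega}\Big(\frac{G^2}4+\mu^2\Big).
$$

Now take expectations in the identity

$$
-2\langle\mathbf g,\mathbf g+\mathbf b_j\rangle=-\tfrac32G^2-2\|\mathbf b_j+\mathbf g/2\|_2^2+2\|\mathbf b_j\|_2^2
$$

and average over $j<K$. Using $\|\mathbf b_j\|_*^2\le L^2\gamma^2jKU^2$ and $\|\mathbf u\|_*\le U$, we obtain

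$$
\Phi\le-\tfrac32G^2-2H+wU^2\le\frac{3-2\omega}{2-\omega}\left(\frac{2w\mu^2}{3-2\omega}-G^2\right).
$$

Since $(3-2\omega)/(2-\omega)\ge1$ and $w\le p+t^2$, Lemma 2 and (7) give the first claim of (ii).

Finally, for uniform weights and $\omega=1/3$, we have $t\le p\le1/3$, so $t^2\le p/3$. Therefore,

$$
\frac{2w}{3-2\omega}\le\frac67(p+t^2)\le p+\frac{t^2}2,
$$

and Lemma 2 and (7) give $X\le C$. ∎
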